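# Private at All? How Much an Undominated Second-Price Auction Can Reveal

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Tang place a deterministic auction protocol on the *Privacy Frontier* if no other protocol for the same choice rule reveals weakly less to every participant and strictly less to one. They show that the sealed-bid second-price auction fails this test. We determine how narrowly it fails, in their model with $n$ bidders and $m$ possible values. For each fixed $n\ge3$, some frontier protocol for the second-price rule reveals every value to the auctioneer at all but $O(\log m)$ of the $m^n$ type profiles, and the order $\log m$ is optimal. For $n\ge 3$, another frontier protocol lets the auctioneer and every bidder narrow every value to $16n$ candidates at every profile, however large $m$ is. With two bidders, frontier protocols reveal nothing beyond the outcome.

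**Keywords:** Extensive-Form Mechanism Design, Privacy, Second-Price Auctions
**JEL Codes:** D44, D47, D82.

## 1 Introduction

A designer who wants to protect bidders' values must decide which observer to protect them from. Gao and Tang (2025) show that keeping information from the auctioneer can require disclosing information to bidders. They therefore study the Privacy Frontier, the set of protocols that cannot be made more private from one participant without becoming less private from another. How much privacy does a place on this frontier guarantee?

The second-price auction suggests that it guarantees a good deal. Sealed bidding tells the auctioneer the winner's value. An ascending auction withholds that value and tells the bidders nothing extra. Gao and Tang prove that the ascending auction is on the frontier and the sealed-bid auction is not. One might expect that a protocol which almost always discloses the winner's value is dominated for the same reason.

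With two bidders this expectation is correct. With three or more it fails, and we find the order of magnitude of the failure. Suppose there are $n$ bidders with $m$ possible values each. Say that a protocol *conceals* a type profile if the auctioneer does not learn that profile exactly. Sealed bidding conceals no profile, and on a fine grid the ascending auction conceals almost all of them.

Theorem 1 gives, for $n\ge3$ and $m\ge300$, a frontier protocol that conceals at most $(16n+4)(\lceil\log_2m\rceil+1)$ profiles. With three bidders and a million values, this is at most 1,092 profiles out of $10^{18}$. Theorem 2 shows that, for fixed $n\ge 3$, every frontier protocol conceals at least $(1-o(1))\log m/\log(n-1)$ profiles. The exclusion of the sealed-bid auction thus extends to all protocols that conceal $o(\log m)$ profiles, and no further in order of magnitude.

The reason is that a dominating protocol must keep every secret that the original keeps. If the auctioneer cannot tell two types apart at one profile, certain questions cannot be asked there. If a losing bidder cannot tell that profile from many others, the restriction spreads to all of them. A few pooled pairs can in this way force the losers' questions to depend on every binary digit of the winner's value, which the auctioneer must then learn.

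In this example, bidders learn little. But the frontier does not guarantee substantial privacy even from one side. Theorem 3 gives, for $n\ge3$ and $m\ge 8n$, a frontier protocol in which the auctioneer *and every bidder* narrow every value to at most $16n$ candidates, at every profile. For fixed $n$, everyone learns all but a constant number of bits of everyone's value.

Both frontier protocols are obtained indirectly. We describe an explicit protocol and prove that every protocol dominating it has the stated leakage. Both can be taken to be ex-post incentive compatible.

Section 2 sets out the model. Section 3 bounds what a frontier protocol must conceal from the auctioneer, and Section 4 adds disclosure to bidders. Section 5 discusses related work and Section 6 concludes. Proofs are in the Appendix.

## 2 Model

We use the model and the second-price rule of Gao and Tang (2025). Bidders $1,\dots,n$ have values, or types, in $[m]=\{1,\dots,m\}$. Only the order of the values matters. When a bidder is fixed, we write a profile as $(x,t)$, where $x$ is his value and $t$ lists his rivals' values.

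Ties favor the lower index, and the winner pays the lowest value with which he would have won. Thus bidder $i$ wins at $(x,t)$ if and only if
$$x\ \ge\ p_i(t):=\max_{k\ne i}\big(t_k+\mathbf 1[k<i]\big),$$
and then pays $p_i(t)$. Losers pay nothing. The choice rule $\phi$ returns the winner and the price.

A *protocol* is a finite extensive-form game with perfect recall and no chance moves, together with a pure strategy for each type of each bidder. All protocols below implement $\phi$. The auctioneer observes the whole play. A bidder observes his value, his own information sets and actions in order, and his own allocation and payment. He does not observe calendar time.

By perfect recall, each information set of a bidder determines the set $S$ of his types that are consistent with his earlier actions. His strategies partition $S$ according to the action taken there. We call this partition a *question on $S$*. It *separates* two types in $S$ if they lie in different blocks, and it is *trivial* if it has one block. A bidder's *record* at a profile is the sequence of questions he is asked. His observation determines his record.

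We describe protocols by listing their questions. In a protocol so described, a bidder's information set consists of the nodes at which he has received the same questions, including the current one, and has given the same answers. He then observes exactly his value, his record and his own outcome.

### 2.1 The Privacy Frontier

Each participant's observations partition $[m]^n$.

**Definition 1** (Gao and Tang). Protocol $Q$ *dominates* $P$ if every participant's partition under $Q$ is weakly coarser than under $P$. It *strictly dominates* $P$ if some partition is also strictly coarser. A protocol is on the *Privacy Frontier* if no protocol strictly dominates it.

**Definition 2.** A protocol *pools* types $x\neq x'$ of a bidder at $t$ if $(x,t)$ and $(x',t)$ lie in the same cell of the auctioneer's partition. It *conceals* a profile if the cell containing that profile has at least two elements.

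We use four elementary facts. Parts (a) and (c) are forms of the rectangle property and of Lemma 1 in Gao and Tang (2025).

**Lemma 1.** *Fix a protocol and a bidder.*

*(a) The profiles reaching a node form a product set. In particular, if the bidder is asked a question on $S$ at $(x,t)$ and $x'\in S$, then $(x',t)$ reaches the same node.*

*(b) Types $x$ and $x'$ are pooled at $t$ if and only if no question in his record at $(x,t)$ separates them.*

*(c) If his records at $(x,t)$ and $(x,t')$ agree, then $x$ and $x'$ are pooled at $t$ if and only if they are pooled at $t'$.*

*(d) The protocol is dominated by some protocol on the Privacy Frontier.*

Incentives need no separate treatment. Deleting unreached histories changes no participant's partition, and the resulting protocol is ex-post incentive compatible whenever the choice rule is dominant-strategy incentive compatible (Gao and Tang 2025, Appendix A). The rule $\phi$ has this property under quasilinear utility.

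### 2.2 Example: How a Pooled Pair Spreads

Suppose a losing bidder is known to have a value in $\{1,2,3\}$. At one profile $t^*$ of high rivals, he is asked only whether his value is 1. At many other profiles $t$, he is asked the same question and, if he says no, is asked for his value.

Type 1 cannot distinguish $t$ from $t^*$, and types 2 and 3 are pooled at $t^*$. A dominating protocol must preserve both facts. Its first question that splits $\{1,2,3\}$ must therefore keep 2 and 3 together at every such $t$.

Suppose a second family of profiles begins instead with "Is your value 3?" and has its own pooled pair. A dominating protocol must then know which family it is in before it can split these three types. The two incompatible question orders come from the second example in Appendix B of Gao and Tang (2025). We use them to make the auctioneer learn one digit of the winner's value.

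## 3 Privacy From the Auctioneer

We begin with two cases in which almost every profile is concealed.

**Proposition 1.** *Let $n=2$ and $m\ge2$. Every frontier protocol reveals only the outcome to the auctioneer, and only his own value and outcome to each bidder. It conceals exactly $m^2-2$ profiles.*

One of Gao and Tang's two jointly sufficient conditions for the frontier is *Ex-Post Potential Pivotality*. It requires that whenever types $x,x'$ of a bidder are not pooled at $t$, there is a $t'$ with $\phi(x,t')\ne\phi(x',t')$ that type $x$ or type $x'$ cannot distinguish from $t$.

**Proposition 2.** *A protocol satisfying Ex-Post Potential Pivotality conceals every profile at which the price is below $m$.*

### 3.1 A Frontier Protocol That Reveals Almost Every Profile

**Theorem 1.** *Let $n\ge3$, $m\ge300$ and $L=\lceil\log_2m\rceil$. Some protocol on the Privacy Frontier conceals at most $(16n+4)(L+1)$ profiles. In this protocol, a bidder whose value exceeds $4L+4$ learns only his own value and outcome.*

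By Proposition 2, this protocol fails Ex-Post Potential Pivotality. That condition is therefore not necessary for the frontier even under the second-price rule.

To construct the protocol, set
$$b=3L+2,\qquad z=4L+4.$$
Call a value *low* if it is at most $z$, and *high* otherwise. Let $c(v)\in\{0,1\}^L$ be the binary expansion of $v-1$. For $r\in[L]$, let
$$B_r=\{3r-2,\,3r-1,\,3r\},\qquad a_r(0)=3r-2,\qquad a_r(1)=3r.$$

A *script* is a plan for questioning a bidder who is known to be low. To *count down to $h$* is to ask "Is your value $g$?" for $g=z,z-1,\dots,h+1$, ending the script if he says yes. We call $h$ the script's *floor*.

- Script $D_h$, for $2\le h\le z-1$ and $h\ne b$, counts down to $h$. If $h\ge3$, it next asks the question with blocks $\{1\},\dots,\{h-2\},\{h-1,h\}$. Finally, if two types remain, it asks which is his.
- Script $T_c$, for $c\in\{0,1\}^L$, counts down to $b$. It next asks the question with blocks $B_1,\dots,B_L,\{b-1,b\}$. After the answer $B_r$, it asks "Is your value $a_r(c_r)$?" Finally, if two types remain, it asks which is his.
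- Scripts $D_h^*$ and $T_c^*$ omit the final step, leaving those pairs pooled.

The *reserved scripts* are all the $D_h^*$, the two scripts $T^*_{0\cdots0}$ and $T^*_{1\cdots1}$, and $D_2$. There are $z$ of them. For each bidder $j$, attach them to distinct high values congruent to $2j$ modulo 6. This is possible because $m\ge300$ implies $m\ge7z$. A profile of $j$'s rivals is *reserved* if they all have the same value and it is one of these $z$ values.

**Definition 3** (*Countdown protocol*). In an opening question, each bidder reports his value if it is high and otherwise says that it is low. High bidders are asked nothing more. Low bidders are treated as follows.

1. *No bidder is high.* In rounds $g=z,\dots,3$, ask every bidder whether his value is $g$. Stop after the first round in which someone says yes. If this is a round $g\ne b+1$, the remaining bidders complete $D_{g-1}$. If it is round $b+1$, or if nobody says yes, they complete $D_2$.

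2. *At least two bidders are high.* A low bidder whose rivals' profile is reserved follows the attached script. Every other low bidder follows $T_{c(v)}$, where $v$ is the highest report.

3. *Exactly one bidder $i$ is high, with value $v$.* Call his two lowest-indexed rivals $j<k$ his *witnesses*. His other rivals follow $T_{c(v)}$. For a witness $w$, give the question "Is your value $g$?" the *level* $g+\mathbf 1[w<i]$. Count both witnesses down to $b$ together, in decreasing order of level.

   At level $b+1+r$, for $r\in[L]$, witness $j$ *leads* if $c_r(v)=0$, and witness $k$ leads otherwise. The leader is asked first. If he says yes, and the other witness is still counting down and is due to be asked about $h$, that witness completes $D_h$ instead. At other levels nobody leads and $j$ is asked first. A witness who is not interrupted completes $T_{c(v)}$.

The reserved profiles force any dominating protocol to use the same countdown and to stop it at the same floor. Two further devices expose a high winner. When the price is high, a loser with a value in $B_r$ must be questioned according to the winner's $r$th digit. When the price is low, that digit decides which witness may be asked first at level $b+1+r$.

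The winner cannot distinguish profiles at which he pays the same price. By Lemma 1(c), a digit that is needed at one of these profiles is disclosed at all of them.

### 3.2 Unavoidable Concealment

**Theorem 2.** *Let $n\ge3$. If a protocol on the Privacy Frontier conceals $K$ profiles, then*
$$m\ \le\ K+(2K^2+2)^{n-1}(n-1)^K.$$
*Hence, for fixed $n$ and $m\to\infty$, we have $K\ge(1-o(1))\log m/\log(n-1)$.*

Together, Theorems 1 and 2 show that for each fixed $n\ge 3$, the fewest profiles a frontier protocol can conceal is $\Theta(\log m)$.

The proof considers the profiles $(v,1,\dots,1)$. If few profiles are concealed, the protocol can be rewritten so that the losers face few possible sequences of questions. Two values of $v$ then generate the same sequence, and the auctioneer can postpone asking which one is true. The only exponential factor in the bound counts the orders in which different losers are approached. This explains why the countdown protocol encodes digits in that order.

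## 4 Privacy From Bidders

The protocol of Theorem 1 protects most types of bidders from learning anything unnecessary. A frontier protocol need not offer even this. Call a protocol *minimally informative* if no protocol gives the auctioneer a strictly coarser partition, regardless of what bidders learn.

**Theorem 3.** *Let $n\ge3$, $0<\varepsilon\le1/2$ and $m\ge4n/\varepsilon$, and put $C=\lceil8n/\varepsilon\rceil$. There is a minimally informative protocol on the Privacy Frontier with the following property. At every profile, the observation of each participant leaves at most $C$ candidates for each bidder's value. The candidates that are not among the $\varepsilon m/2$ lowest or the $\varepsilon m/2$ highest values lie in an interval of $C$ consecutive values.*

Taking $\varepsilon=1/2$ gives $16n$ candidates. Small $\varepsilon$ shows that the disclosed information is economically relevant. Under independent uniform values, any participant can estimate any given value to within $C$ grid steps with probability at least $1-\varepsilon$, however fine the grid.

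Let $R\ge1$ be the largest integer with $2n2^R\le\varepsilon m$, and let $d=n2^R$. Call the $d$ lowest values *bottom* types, the $d$ highest *top* types, and the rest *middle* types.

**Definition 4** (*Linked bisection protocol*).

1. For $R$ rounds, ask bidders $1,\dots,n$ in turn a question with two blocks. Block 0 contains the lower half of the bidder's remaining bottom types, the lower half (rounded down) of his remaining middle types, and half of his remaining top types. Block 1 contains the rest. Given the bidder and his remaining types, the half of the top types placed in block 0 is a one-to-one function of the answers given since his previous turn, or since the start in round 1.

2. Let $s=1$ if bidder $n$'s last answer was 0, and $s=2$ otherwise. Bidder $s$ reports his value. His report selects a bidder $k\ne s$, in such a way that every $k\neq s$ is selected by one of his remaining bottom types and by one of his remaining top types.

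3. All other bidders except $k$ report their values. Bidder $k$'s remaining types are then partitioned by the outcome they produce, and he reports his block.

The protocol is well defined. Before each question in step 1, the bidder has at least $2n$ top types left, and $\binom{2n}{n}\ge2^{n-1}$. After step 1, each bidder has $n$ bottom types, $n$ top types and at least one middle type left, since $m-2d\ge2^R$.

Step 3 protects one bidder, and the identity of that bidder is settled only at the end. To preserve this protection, a protocol must ask exactly the questions of step 1, in order. Each of them tells its recipient how his rivals have just answered.

## 5 Related Literature

The closest work is Gao and Tang (2025), from which we take the model, the frontier and the link between a bidder's observations and the auctioneer's. They classify particular auction formats, and they show with abstract choice rules that their sufficient conditions are not necessary. Our bounds concern the whole frontier of the second-price rule.

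Several papers study privacy from the auctioneer alone. Segal (2007) and Mackenzie and Zhou (2022) compare mechanisms by informativeness, and Milgrom and Segal (2020) study the winner's privacy. Haupt and Hitzig (2026) order protocols by their contextual privacy violations. Chew, Wang and Zheng (2026) improve on Haupt and Hitzig's ascending-join protocol and construct a protocol that is maximal in that order. Theorem 3 concerns the order on partitions, and we make no claim about the contextual privacy order. Nakamura and Okamoto (2026) show that protecting all values below the price forces the first informative question and conflicts with credibility. Our countdown is forced in a similar way, but by only logarithmically many pooled pairs.

The principle that chains of pooled types restrict the next question goes back to Chor and Kushilevitz (1991) and Kushilevitz (1992). Haupt and Hitzig call such types inseparable, and Brandt and Sandholm (2008) bring the underlying theory to auctions. We use this principle in the proofs of Theorems 1 and 3.

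Feigenbaum, Jaggard and Schapira (2010) and Ada et al. (2014) quantify privacy in two-bidder second-price auctions and relate it to communication. We instead ask how much an undominated protocol can reveal when communication is unrestricted. Definition 4 adapts the bisection auction of Grigorieva et al. (2007).

Finally, Jakobsen, Sørensen and Conitzer (2016) show that access to a clock can change the information structure of an extensive-form game. The proof of Theorem 1 relies on Gao and Tang's assumption that bidders do not observe calendar time, because a witness must not see whether he was asked first.

## 6 Conclusion

For the second-price rule with two bidders, the Privacy Frontier selects the most private partitions possible. With any fixed larger number of bidders, it guarantees only that on the order of $\log m$ profiles are concealed from the auctioneer. It also admits a protocol in which every participant learns almost every bit of every value. A designer who wants a substantive guarantee must add a further requirement. Proposition 2 shows that Ex-Post Potential Pivotality is one such requirement.

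Two questions remain open here. Our upper and lower bounds differ by a factor of order $n\log n$, so the dependence on the number of bidders is unresolved. We also do not determine the minimum number of concealed profiles when bidders can observe calendar time.

## Appendix: Omitted Proofs

### PROOF OF LEMMA 1

A profile reaches a node exactly when each bidder's type takes that bidder's actions on the path to it. This gives (a). The plays at $(x,t)$ and $(x',t)$ agree until a question separates $x$ from $x'$. This gives (b), and (c) follows from (b). There are finitely many tuples of partitions, so every chain of strict dominations ends. This gives (d). ∎

### PROOF OF PROPOSITION 1

For $g=1,2,\dots$, ask bidder 2 and then bidder 1 whether his value is $g$, and stop at the first yes. The play is determined by the loser's identity and value, hence by the outcome. The loser's record is determined by his value, and the winner's by his payment. Every protocol reveals at least this much. This protocol therefore dominates all others, and every frontier protocol has the same partitions.

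The auctioneer's cells are $\{p,\dots,m\}\times\{p\}$ for $p\ge1$ and $\{p-1\}\times\{p,\dots,m\}$ for $p\ge2$. Exactly two are singletons. ∎

### PROOF OF PROPOSITION 2

Suppose $i$ wins at $(x,t)$ at a price $p<m$, and let $x'\ne x$ be another type that wins at $t$. If $x$ or $x'$ cannot distinguish $t'$ from $t$, then $p_i(t')=p$, so $\phi(x,t')=\phi(x',t')$. The condition thus requires $x$ and $x'$ to be pooled at $t$. ∎

### PROOF OF THEOREM 1

Let $P$ be the countdown protocol.

**Lemma 2.** *$P$ implements $\phi$. The record of a low type of bidder $j$ at $t$ consists of the opening question and the questions put to that type by a script $\sigma_j(t)$, given as follows.*

*(i) If $t$ is all low with maximum $M$, the script is $D_{M-1}$ when $M\ge3$ and $M\ne b+1$, and $D_2$ otherwise.*

*(ii) If $t$ is reserved, it is the attached script.*

*(iii) If exactly one rival $i$ is high, $j$ is a witness of $i$, and the other witness $w$ leads at level $\ell=t_w+\mathbf 1[w<i]$, it is $D_{\ell-\mathbf 1[j<i]}$.*

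*(iv) Otherwise it is $T_{c(v)}$, where the high value $v$ is the maximum of $t$.*

*Proof.* The list follows from Definition 3. A type above the stated floor says yes during the countdown and is asked nothing more. A type at or below the floor says no throughout, so he causes no stop or interruption. The countdown then ends as stated. In (iii), the floor lies between $b+1$ and $b+L+1=z-1$.

Unstarred scripts identify the value. A starred script is used only when all $n-1\ge2$ rivals have the same high value $u$. The lowest-indexed rival then wins at price $u$, whatever the low value is. ∎

For $u\ge3$, let $e_j(u)$ be the profile in which $j$'s lowest-indexed rival has value $u$ and his other rivals have value 1. If type $x$ of $j$ loses there, the price is $x+\mathbf 1[j=1]$. Together with Lemma 2, this gives:

- **(E1)** At $e_j(u)$, all types below $u$ lose, and distinct losing types produce distinct outcomes. Every type that loses at some profile loses at $e_j(m)$.
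- **(E2)** The script at $e_j(h+1)$ is $D_h$ for $2\le h\le z-1$, $h\ne b$. The script at $e_j(b+1)$ is $D_2$. For high $v$, the script at $e_j(v)$ is $T_{c(v)}$.

Let $Q$ be any protocol that dominates $P$. Domination and Lemma 1 give:

- **(F1)** If a type loses at both $t$ and $t'$ and has the same $P$-record at both, then it has the same $Q$-record at both.
- **(F2)** If $P$ pools two types at $t$, then no question that $Q$ puts to that bidder at any profile $(x,t)$ separates them.

For $3\le g\le z$, write $\langle g\rangle$ for any question whose restriction to low types has exactly the two blocks $[g-1]$ and $\{g\}$.

**Lemma 3.** *Fix a bidder $j$ and a profile $t$ at which his type 1 loses. Let $h$ be the floor of $\sigma_j(t)$.*

*(a) For every $g$ with $h<g\le z$, $Q$ asks him $\langle g\rangle$ at $(1,t)$.*

*(b) If $h\ge3$, then $Q$ does not ask him $\langle h\rangle$ at $(1,t)$.*

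*(c) If $\sigma_j(t)=T_c$ and $r\in[L]$, then the $Q$-record of type $3r$ contains a question that separates two members of $B_r$. The first such question splits $B_r$ into $\{a_r(c_r)\}$ and the remaining pair.*

*Proof.* For $2\le h'\le z-1$, let $t^*_{h'}$ be $j$'s reserved profile with script $D^*_{h'}$, or with script $T^*_{0\cdots0}$ if $h'=b$. At $t^*_{h'}$, all low types lose, the floor is $h'$, and $P$ pools $h'-1$ with $h'$.

(a) For $3\le g\le z$, let $\mathcal T_g$ be the set of rival profiles at which type $g$ loses and the floor is below $g$. We first show, by downward induction on $g$, that $Q$ asks type $g$ a question $\langle g\rangle$ throughout $\mathcal T_g$.

Type $g$ has the same $P$-record throughout $\mathcal T_g$, so by (F1) it has a common $Q$-record there. The set $\mathcal T_g$ contains $e_j(m)$ if $g>b$, and $e_j(b+1)$ if $g\le b$. By (E1), the common record contains a question separating $g$ from 1. Let $q$ be its first question that separates two members of $[g]$.

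The low types remaining when $q$ is asked are exactly $[g]$. For $g=z$ this is immediate. For $g<z$, the induction hypothesis and Lemma 1(a) show that $\langle g+1\rangle$ is asked at $(g,t^*_2)$. That question precedes $q$ and leaves exactly the low types $[g]$.

Since $\mathcal T_g$ contains $t^*_2,\dots,t^*_{g-1}$, (F2) shows that $q$ separates none of the pairs $\{1,2\},\dots,\{g-2,g-1\}$. Hence $q$ is $\langle g\rangle$, which completes the induction.

Now let $g>h$. If $g$ loses at $t$, then $t\in\mathcal T_g$, and Lemma 1(a) transfers the question from type $g$ to type 1. Otherwise all rivals are low, so $\sigma_j(t)=D_h$. Type 1 then has the same $P$-record at $t$ as at a reserved profile in $\mathcal T_g$. This profile is $t^*_h$ if $h\ge3$, and the one with script $D_2$ if $h=2$. Apply (F1).

(b) For starred scripts, this is (F2). For the others, note that a question $\langle h\rangle$ asked at $(1,t)$ is also asked at $(a,t)$ for every $a\le h$. If the script is $D_h$, take $a=1$ and compare with $t^*_h$. If it is $T_c$, take $a=a_1(c_1)$ and compare with the reserved profile for $T^*_{c_1\cdots c_1}$. In each case $a$ loses at both profiles and has the same $P$-record at both, and $P$ pools $h-1$ with $h$ at the reserved one. By (F1) and (F2), $\langle h\rangle$ is not asked.

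(c) Write $c=c(v)$ with $v$ high, and let $a=a_r(c_r)$. Type $a$ loses and has the same $P$-record at $t$, at $e_j(v)$, and at the reserved profile for $T^*_{c_r\cdots c_r}$. It therefore has a common $Q$-record at these three profiles. By (E1), this record contains a question separating two members of $B_r$. The first such question is on a set containing $B_r$, and by (F2) it keeps $B_r\setminus\{a\}$ together. By Lemma 1(a), type $3r$ reaches the same node at $t$. ∎

Lemma 3 has two consequences.

- **(W1)** If type 1 loses at $t$ and $t'$ and the floors differ, then its $Q$-records differ.
- **(W2)** If the scripts at $t$ and $t'$ are $T_c$ and $T_{c'}$ with $c_r\ne c'_r$, then the $Q$-records of type $3r$ differ.

**Lemma 4.** *Suppose $Q$ pools types $x<x'$ of bidder $i$ at $t$. Then both are low, and one of the following holds:*

*(i) $\sigma_i(t)=D_h^*$ and $(x,x')=(h-1,h)$;*

*(ii) $\sigma_i(t)$ is $T^*_{0\cdots0}$ or $T^*_{1\cdots1}$;*

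*(iii) $i=1$ and $t=(1,\dots,1)$.*

*Proof.* The two profiles have the same outcome, so either both types lose or both win.

*Case 1: both lose.* If $x'$ is high, its $P$-record is the same at $t$ and at $e_i(m)$. By (F1) and Lemma 1(c), $Q$ pools $x$ and $x'$ at $e_i(m)$, contrary to (E1). So both types are low.

Let $h$ be the floor of $\sigma_i(t)$. Then $x'\le h$, since otherwise Lemma 3(a) gives a question $\langle x'\rangle$ separating the two types. Suppose neither (i) nor (ii) holds. If the script is unstarred, (E2) gives $u>h$ such that $x$ has the same $P$-record at $t$ and at $e_i(u)$. If the script is $D_h^*$, then $x\le h-2$, and the same holds with $u=h+1$. By (F1) and Lemma 1(c), $Q$ pools $x$ and $x'$ at $e_i(u)$, again contrary to (E1).

In the remaining cases both types win. Put $p=p_i(t)\le x$.

*Case 2: both win and $x'$ is low.* If $p=1$, then (iii) holds. Otherwise type 1 loses at $t$. All rivals have values at most $p$, so the floor is at most $\max(p-1,2)<x'$. Lemma 3(a) gives a question separating $x$ from $x'$, a contradiction.

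*Case 3: both win and $x'$ is high.* Under $P$, type $x'$ has the same observation at all rival profiles $t'$ with $p_i(t')=p$. The same is then true under $Q$. By Lemma 1(c),
$$\text{$(x,t')$ and $(x',t')$ generate the same play of $Q$ whenever } p_i(t')=p. \tag{1}$$

Let $j<k$ be the witnesses of $i$. For $w\in\{j,k\}$, write $\bar w$ for the other witness. Let $t^w$ give $w$ the value $p-\mathbf 1[w<i]$ and every other rival of $i$ the value 1. Since $p\ge2$ whenever $i>1$, this is a valid profile and $p_i(t^w)=p$.

Suppose first that $x$ is low. Choose a witness $w$ who does not lead at level $p$ when $i$ has value $x'$. At $(x',t^w)$, bidder $\bar w$ has floor $b$. At $(x,t^w)$ everyone is low, so his floor is not $b$. By (W1) his records differ, contrary to (1).

Now suppose $x$ is high. Let $r$ be the largest index with $c_r(x)\ne c_r(x')$, and put $\ell=b+1+r$. There are three possibilities.

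*Case 3a: $p=\ell$.* Against $t^j$, bidder $k$ is interrupted for exactly one of the values $x,x'$. His floors differ, so (W1) contradicts (1).

*Case 3b: $p>\ell$.* Obtain $\tilde t^w$ from $t^w$ by giving $\bar w$ the value $3r$. The price is still $p$. We claim that for some $w$, bidder $\bar w$ has script $T_{c(v)}$ at $(v,\tilde t^w)$ for both $v=x$ and $v=x'$.

If level $p$ has a leader, then $p<z$, and by the choice of $r$ the leader is the same for $x$ and $x'$. Take $w$ to be the other witness.

If level $p$ has no leader, the claim can fail for $w$ only because $\bar w$ faces a reserved profile. This is impossible for $n\ge4$, since one of his rivals has value 1. For $n=3$, it requires
$$p-\mathbf 1[w<i]\equiv2\bar w\pmod 6.$$
For the two choices of $w$, the left sides differ by at most one and the right sides are distinct even residues. The congruence therefore fails for at least one choice.

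This proves the claim, and (W2) now contradicts (1).

*Case 3c: $p<\ell$.* Put $h_w=\ell-\mathbf 1[w<i]$ for each witness $w$. At $(x,t^j)$, the value and the floor of each witness $w$ are both below $h_w$. By Lemmas 3(a) and 1(a), the play of $Q$ there contains a question $\langle h_j\rangle$ to $j$ and a question $\langle h_k\rangle$ to $k$. By (1), the play at $(x',t^j)$ is the same.

Let $w$ be the witness whose question comes later. Because $c_r(x)\ne c_r(x')$, there is a $v\in\{x,x'\}$ for which $w$ leads at level $\ell$. Starting from $(v,t^j)$, change $w$'s value to $h_w$. By Lemma 1(a), the new profile still reaches the node at which $w$ is asked $\langle h_w\rangle$. Hence $\bar w$ is still asked $\langle h_{\bar w}\rangle$. But his script is now $D_{h_{\bar w}}$, so this contradicts Lemmas 3(b) and 1(a). ∎

By Lemma 1(d), we may take $Q$ on the frontier. The auctioneer's cells are product sets, so every concealed profile belongs to a pair as in Lemma 4. Alternative (i) accounts for at most $2(z-3)$ profiles per bidder, (ii) for at most $2z$ per bidder, and (iii) for at most $z$. The total is at most $(4n+1)z=(16n+4)(L+1)$. Finally, a high bidder learns only his value and outcome under $P$, and hence also under $Q$. ∎

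### PROOF OF THEOREM 2

Let $P$ be a frontier protocol that conceals $K$ profiles. Let $E_j$ be the set of types of bidder $j$ that are pooled with another type at some profile. In a product set, the sizes of the non-singleton factors sum to at most the size of the set. Hence $\sum_j|E_j|\le K$. Call an information set *live* if some concealed profile reaches it.

**Step 1: rewriting the protocol.** Define $P_1$ as follows. First, bidders $j=1,\dots,n$ in turn report their value, unless it lies in $E_j$, in which case they say only that. Then simulate $P$. When $P$ calls on bidder $j$:

- if his value is known, or the question restricted to $E_j$ is trivial, answer on his behalf;
- otherwise, if the information set is live, ask the restricted question;
- otherwise, ask him to report his value.

This protocol implements $\phi$. A bidder's $P_1$-record is a function of his $P$-observation. Consider a non-singleton cell of the auctioneer's partition under $P$. Each of its factors is a singleton or a subset of the corresponding $E_j$, and every information set on its path is live. All its profiles therefore generate the same play of $P_1$.

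Thus $P_1$ dominates $P$. Since $P$ is on the frontier, the two protocols have the same partitions, and $P_1$ is also on the frontier.

**Step 2: counting.** Along any play of $P$, at most $|E_j|$ questions to $j$ are nontrivial on $E_j$, because each shrinks the set of his remaining types in $E_j$. So $j$ has at most $K^2$ live information sets whose questions are nontrivial on $E_j$.

By perfect recall, the $P_1$-record of his type 1 is determined by the last such information set at which he is questioned, if any, and by whether a full report follows. It therefore takes at most $2(K^2+1)$ values. Moreover, any play of $P_1$ has at most $\sum_j|E_j|\le K$ questions after the opening reports.

Let the *transcript* of $v$ be the sequence of questions that $P_1$ puts to bidders $2,\dots,n$ at $(v,1,\dots,1)$, each labeled by its recipient. It is determined by their $n-1$ records and by the order in which these are interleaved. The number of transcripts is thus at most $(2K^2+2)^{n-1}(n-1)^K$.

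**Step 3: postponing a question.** Call $v$ *exposed* if no concealed profile gives bidder 1 the value $v$. At least $m-K$ values are exposed. It suffices to show that distinct exposed values have distinct transcripts.

Suppose exposed values $v\ne v'$ have the same transcript. Define $P_2$ as follows. Ask bidder 1 whether his value lies in $\{v,v'\}$. If not, run $P_1$ on the remaining profiles. If so, ask the questions of the common transcript in order, for as long as every answer is the block containing 1.

- If some answer differs, ask bidder 1 for his value and resume $P_1$, answering on his behalf. The questions already put to his rivals are exactly those that $P_1$ would have asked, whether his value is $v$ or $v'$.
- If no answer differs, then all his rivals have value 1, because $(v,1,\dots,1)$ is not concealed by $P_1$. Sell to bidder 1 at price 1.

The protocol $P_2$ implements $\phi$, and bidders $2,\dots,n$ have the same records as under $P_1$. If bidder 1 has a value outside $\{v,v'\}$, his record is a function of his $P_1$-record. If he has value $v$ or $v'$, his record shows only whether all his rivals have value 1. He already learns this from his outcome, since he wins at price 1 in exactly that event.

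Every non-singleton cell of the auctioneer under $P_1$ excludes the values $v$ and $v'$ for bidder 1, so it remains intact. In addition, $P_2$ pools $v$ with $v'$ at $(1,\dots,1)$. Hence $P_2$ strictly dominates $P_1$, a contradiction. This proves the inequality.

For the asymptotic statement, we may assume $K\le\log_2m$. Taking logarithms gives
$$\log(m-K)\le K\log(n-1)+O(n\log\log m),$$
and the bound follows. ∎

### PROOF OF THEOREM 3

Let $P$ be the linked bisection protocol. At a node of $P$, form a graph on a bidder's remaining types. Join two types if $P$ pools them at some rival profile that is still possible at the node. Call a set of his types *tied* at the node if it induces a connected subgraph. A set that is tied at a node is also tied at every earlier node on the path.

**Lemma 5.** *At every node of step 1, both blocks of the mover's question are tied, and the set of remaining types of every other bidder is tied.*

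*Proof.* Consider first a node at the start of step 2 and a bidder $k\ne s$. Give all his rivals top types, with the type of $s$ selecting $k$. Since $k$ has at least two rivals, all his bottom and middle types produce the same outcome, so they are pooled. Next give all his rivals bottom types, again selecting $k$. All his middle and top types win at the same price, so they are pooled. He has a middle type, so his set of remaining types is tied.

At a last node of step 1, the mover is bidder $n$. He is never $s$, because $n\ge3$, so both of his blocks are tied. Every other bidder differs from $s$ after at least one of the two answers, so his set is tied as well.

Proceed backward. Consider an earlier node with mover $j$. He is not the mover at either child, so both of his blocks are tied. Let $k\ne j$. If $k$ has no further turn in step 1, his set is tied at the children.

Otherwise, follow each of $j$'s two answers to a node at which $k$ next moves. The two resulting questions partition the same set. They are different partitions, because block 0 contains the same bottom types and different top types. By induction, all four blocks are tied. If $k$'s graph at the current node were disconnected, each of the two partitions would equal its partition into connected components. They differ, so the graph is connected. ∎

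Among protocols whose auctioneer's partition is weakly coarser than that of $P$, choose one for which this partition is maximally coarse. It is minimally informative. Let $Q$ be a frontier protocol that dominates it. Then $Q$ has the same auctioneer's partition. In particular, $Q$ is minimally informative and pools every pair that $P$ pools.

We claim that the first $nR$ nontrivial questions of $Q$ are exactly those of step 1. Suppose $Q$ has reached a node with the same set of possible profiles as a node of step 1. Every bidder still has both top and bottom types, so the winner is undetermined and $Q$ must ask another nontrivial question. By Lemma 1, that question cannot split a tied set. By Lemma 5, it goes to the mover of $P$ and has the same two blocks. The claim follows by induction.

A bidder's $Q$-record therefore contains his $R$ questions from step 1. From them he can recover every answer given before his last turn in that step, including all answers in rounds $1,\dots,R-1$. So he knows every bidder's set of remaining types after round $R-1$. The auctioneer knows these sets too.

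Each such set consists of $2n$ bottom types, $2n$ top types and an interval of middle types. Its size is at most
$$4n+\left\lceil\frac{m-2d}{2^{R-1}}\right\rceil=\left\lceil\frac m{2^{R-1}}\right\rceil\le\left\lceil\frac{8n}\varepsilon\right\rceil,$$
where the last inequality uses $2n2^{R+1}>\varepsilon m$. Since $d\le\varepsilon m/2$, the assertion about intervals follows as well. ∎
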